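\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\val}{\mathrm{val}}

\title{Learning a RUM Is Hard, Even with Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn a Random Utility Model (RUM) on $n$ items by adaptively querying winner distributions. Under a weak form of the Exponential Time Hypothesis, we prove that learning all slates of size $k$ takes time $n^{k^{\Omega(1)}}$, and that learning all slates takes time $2^{n^{1/(\log\log n)^{O(1)}}}$. The second bound improves to $2^{n^{\Omega(1)}}$ if subexponentially secure local pseudorandom generators of polynomial stretch exist. The bounds hold even if the learner receives exact answers on slates of any size, may output any kind of hypothesis, and is allowed an $\ell_1$-error of $2-o(1)$. On the positive side, we give an adaptive algorithm that queries only $k$-slates and learns all of them in time $n^{\tilde O(k^{2/3})}$. Non-adaptive algorithms of this kind are known to need a constant fraction of all $k$-slates.
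\end{abstract}

\section{INTRODUCTION}

Discrete choice theory describes how users select one item from a set of options, called a slate. Its central model of rational behavior is the \emph{Random Utility Model} (RUM): a user draws a ranking of the $n$ items from some distribution and picks the best item on offer. A platform that has learned the RUM can predict the outcome of any slate before showing it. A basic question is therefore whether a general RUM can be learned efficiently.

\citet{cgkpt23} showed how to fit a RUM to the slates of a constant size $k$ in time $n^{O(k)}$. They also proved that a non-adaptive algorithm that sees only $k$-slates must query a constant fraction of them in order to predict them all, and they asked what happens for adaptive algorithms. For slates of unrestricted size, the best published algorithm takes time $2^{\tilde O(\sqrt n)}$ \citep{cgkpt24}.

There are reasons to hope that adaptivity does much better. Every RUM can be approximated on all slates with $\tilde O(n^2)$ bits \citep{ckt21}, and any single slate can be learned with one query. A lower bound must therefore show that the learner cannot work out \emph{which} slates to query.

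\paragraph{Our Contributions.}
We prove that choosing the queries is computationally intractable. Suppose that 3SAT requires randomized time $2^{N^{\Omega(1)}}$. Then \emph{(i)} learning all $k$-slates takes time $n^{k^{\Omega(1)}}$ (Theorem~\ref{thm:k}), and \emph{(ii)} learning all slates takes time $2^{n^{1/(\log\log n)^{O(1)}}}$ (Theorem~\ref{thm:all}). In particular, RUMs cannot be learned in polynomial or quasi-polynomial time. Under a standard assumption on pseudorandom generators, \emph{(iii)} learning all slates takes time $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:all}), so the known algorithm is optimal up to the power of $n$ in the exponent.

These bounds apply to a very strong learner. It may query slates of any size and receives their exact winner distributions. Its output need not be a RUM, and the time needed to make predictions from the output is not counted. Its $\ell_1$-error may be $2-o(1)$, when $2$ is trivial. The same proof shows that coverage functions are hard to approximate everywhere from value queries (Corollary~\ref{cor:cov}).

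The idea is to encode a constraint satisfaction problem (CSP) in several RUMs that are publicly known. These RUMs have almost disjoint winner distributions on the slate that describes a solution, but they are exponentially close on every slate that does not yield a good assignment. To tell them apart, the learner has to find a good assignment.

We complement the lower bounds with \emph{(iv)} an adaptive algorithm that queries only $k$-slates and learns all of them in time $n^{\tilde O(k^{2/3})}$ (Theorem~\ref{thm:alg}). Results \emph{(i)} and \emph{(iv)} answer the question of \citet{cgkpt23}. Their lower bound is false for adaptive algorithms, but the exponent of the running time must still be polynomial in $k$.

\paragraph{Previous Work.}
\citet{ackpt22} fit RUMs to slates of size two. \citet{ckt18} give an exponential lower bound for exact reconstruction of a RUM, which does not cover constant error. \citet{cgkpt24} show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all slates; that lower bound concerns the size of the queries. The special case of multinomial logits can be learned in time $O(n\log n)$ \citep{mnl26}. For coverage functions, \citet{fk14} and \citet{bk19} give evidence of hardness for learning from random examples.

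The work closest in technique is that of \citet{gg26}, who prove that estimating a union of $n$ sets takes $2^{\Omega(\sqrt n)}$ adaptive intersection queries. Their target cannot be queried, whereas each of ours can, so their bound does not apply here. We use two devices that appear in their proof. The first is a pair of moment-matching distributions, which goes back to the dual polynomials for OR of \citet{s08} and \citet{bt15}. The second is a translation argument that handles exact answers; we combine it with the partial identification lemma of \citet{wy16}. The passage from CSPs to two competing coverage objectives follows work on red-blue set cover \citep{cdkm00,ds04}, and our use of local generators is in the spirit of \citet{a13}. What is new is the reduction that turns such a gap into hardness of improper learning with queries, and the algorithm for $k$-slates.

\paragraph{Organization.}
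Section~\ref{sec:prelim} defines the problem and the assumptions. Section~\ref{sec:gadget} encodes a CSP in two random sets, Section~\ref{sec:red} gives the reduction, and Section~\ref{sec:lb} derives the lower bounds. Section~\ref{sec:alg} presents the algorithm.

\section{PRELIMINARIES}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. A \emph{slate} is a non-empty subset of $[n]$, and a \emph{$k$-slate} is a slate of size $k$. We write $[\![\mathcal E]\!]$ for the indicator of $\mathcal E$, and $\log$ for the base-2 logarithm.

\begin{definition}[RUM]
A \emph{RUM} $R$ on $[n]$ is a distribution over rankings of $[n]$. Its \emph{winner distribution} $R_S$ on a slate $S$ is the law of the highest-ranked item of $S$. We set $R_S(i)=0$ for $i\notin S$.
\end{definition}

\begin{problem}[Adaptive RUM learning]
A randomized \emph{learner} adaptively queries arbitrary slates $Q$ and receives $R_Q$. It outputs a string that determines, by a fixed rule, a distribution $\hat R_S$ on each target slate $S$. It has \emph{error $\epsilon$} if, for every $R$, with probability at least $2/3$, we have $|\hat R_S-R_S|_1\le\epsilon$ for all target slates. The targets are either all $k$-slates or all slates.
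\end{problem}

In the lower bounds, the time to evaluate the rule is not counted. The answers in our hard instances are rationals with $n^{O(1)}$ bits, so factors polynomial in their length do not affect any of the statements.

A \emph{$q$-CSP} $\Phi$ has variables over an alphabet $\Sigma$ and a list of $m$ constraints, each a predicate on $q$ variables. Its \emph{size} is $M=m|\Sigma|^q$, and $\val(\Phi)$ is the largest fraction of constraints that one assignment satisfies. A reduction from 3SAT has \emph{soundness} $\sigma$ if it maps satisfiable formulas to CSPs of value $1$ and the others to CSPs of value at most $\sigma$. A \emph{projection game} is a bipartite 2-CSP in which, in each constraint, the value of the left variable leaves at most one satisfying value for the right variable.

We use the following published results. Here $N$ is the length of the formula, and the reductions take time polynomial in $N$ and $M$.

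\begin{theorem}\label{thm:pcp}
There are constants $B\ge1$ and $\gamma_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] \citep{mr10} For every $\sigma=\sigma(N)\in[1/N,1/2]$, 3SAT reduces with soundness $\sigma$ to projection games with $m=N^{O(1)}$ and $\log|\Sigma|\le\sigma^{-B}$.
\item[(b)] \citep{ds14} If a projection game has value at most $\sigma$, then its $t$-fold parallel repetition has value at most $(4\sigma)^{t/4}$. The repetition has $m^t$ constraints and alphabet $\Sigma^t$, and it preserves satisfiability.
\item[(c)] \citep{dhk15} 3SAT reduces with soundness $N^{-\gamma_0}$ to $q$-CSPs with $m=N^{O(1)}$, $|\Sigma|\le N$ and $q\le(\log\log N)^B$.
\end{enumerate}
\end{theorem}

Each lower bound needs just one of the next two assumptions.

\begin{assumption}\label{as:sat}
For some $\beta>0$, 3SAT has no bounded-error randomized algorithm with running time $O(2^{N^\beta})$.
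\end{assumption}

\begin{assumption}\label{as:prg}
There are constants $q$ and $\beta>0$ and maps $g_N:\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\beta}\rceil}$, with each output bit depending on $q$ input bits, such that for all large $N$ no circuit of size $2^{N^\beta}$ distinguishes the output of $g_N$ on a uniform seed from a uniform string with advantage $1/N$.
\end{assumption}

Assumption~\ref{as:sat} follows from the randomized Exponential Time Hypothesis. Assumption~\ref{as:prg} is among those from which \citet{jls21} build indistinguishability obfuscation; the usual candidate is the function of \citet{g00}.

\section{ENCODING A CSP WITH RANDOM SETS}\label{sec:gadget}

For a random set $T$, we call $F(S)=\Pr[T\cap S=\varnothing]$ its \emph{avoidance function}. In this section we build two random sets whose avoidance functions differ noticeably only on sets that yield a good assignment to a given CSP. We start with two distributions on the integers.

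\begin{lemma}\label{lem:moments}
For integers $L,d\ge2$, one can compute in time $(Ld)^{O(1)}$ rational distributions $\nu_0,\nu_1$ on $\{0,\dots,Ld^2\}$ such that $\nu_0(0)\ge1-7/L$, $\nu_1(0)=0$, and
\[
\left|\ex_{t\sim\nu_0}(1-b)^t-\ex_{t\sim\nu_1}(1-b)^t\right|\le2^{-d}
\qquad\text{for all }0\le b\le\frac1{6Ld}.
\]
\end{lemma}

\begin{proof}
Let $P(x)=x(1-x)\prod_{j=1}^{d-1}\left(1-\frac{x}{Lj^2}\right)$, and put $\psi(t)=1/P'(t)$ at each of its $d+1$ roots $t$. By Lagrange interpolation, $\sum_t\psi(t)f(t)=0$ for every polynomial $f$ of degree less than $d$. We have $\psi(0)=1$ and $\psi(1)<0$, while
\[
|P'(Lj^2)|=(Lj^2-1)\prod_{i\ne j}\left|1-\frac{j^2}{i^2}\right|
=(Lj^2-1)\,\frac{(d-1-j)!\,(d-1+j)!}{2\,((d-1)!)^2}\ge\frac{Lj^2}{4}.
\]
So the positive and negative parts of $\psi$ have the same mass, which is at most $1+\frac4L\sum_j j^{-2}\le1+\frac7L$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. These have the stated masses at $0$, and their moments of order less than $d$ agree.

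By Taylor's theorem, $(1-b)^t=\sum_{i<d}\binom ti(-b)^i+(-1)^d\rho_t$, where
\[
0\le\rho_t\le\binom td b^d\le(eLdb)^d\le2^{-d}.
\]
The sum has the same expectation under $\nu_0$ and $\nu_1$, and the claim follows.
\end{proof}

Fix a $q$-CSP $\Phi$ and integers $K,d\ge2$, and set
\[
L=14K^2,\qquad G=6Ld=84K^2d.
\]
Let $X$ be the set of pairs $(C,\alpha)$, where $C$ is a constraint and $\alpha$ is a satisfying assignment to its variables. Thus $|X|\le M$. A set $S\subseteq X$ gives each variable a \emph{list}, consisting of the values that members of $S$ assign to it. We define two statistics:
\begin{itemize}
\item $b(S)$ is the fraction of constraints that occur in some member of $S$;
\item $r(S)$ is the expected list size of the variable in a uniform position of a uniform constraint.
\end{itemize}
A satisfying assignment of $\Phi$ gives a set $S^\star$ of $m$ pairs with $b(S^\star)=r(S^\star)=1$. We call $S$ \emph{revealing} if $b(S)>1/G$ and $r(S)\le G$.

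\begin{lemma}\label{lem:list}
If a revealing set exists, then $\val(\Phi)\ge(2G^2)^{-(q+1)}$.
\end{lemma}

\begin{proof}
Let $S$ be revealing. By Markov's inequality, at most a $1/(2G)$ fraction of the constraints have average list size above $2G^2$. So at least a $1/(2G)$ fraction of the constraints $C$ have average list size at most $2G^2$ and occur in some $(C,\alpha)\in S$. Give each variable with a non-empty list an independent uniform value from its list. By the AM--GM inequality, each such $C$ receives the assignment $\alpha$ with probability at least $(2G^2)^{-q}$.
\end{proof}

\begin{lemma}\label{lem:gadget}
There are distributions $\mu_0,\mu_1$ on subsets of $X$ whose avoidance functions $F_0,F_1$ satisfy the following.
\begin{enumerate}
\item[(i)] If $S$ is not revealing, then $|F_0(S)-F_1(S)|\le2^{-d}$.
\item[(ii)] If $\Phi$ is satisfiable, then $F_0(S^\star)\ge1-K^{-2}$ and $F_1(S^\star)=0$.
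\item[(iii)] Each value of $F_0$ and $F_1$, and a common denominator for all values, can be computed in time $(MKd)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
To draw a \emph{blue set}, pick a uniform constraint $C$ and take all pairs $(C,\alpha)\in X$. To draw a \emph{red set}, pick the variable in a uniform position of a uniform constraint, pick a uniform value in $\Sigma$, and take all members of $X$ that assign this value to this variable. A blue set meets $S$ with probability $b(S)$, and a red set meets $S$ with probability $r(S)/|\Sigma|$.

For $i\in\{0,1\}$, let $\mu_i$ be the law of the union of $u=\lfloor|\Sigma|/(2K^2)\rfloor$ red sets and $t\sim\nu_i$ blue sets, all independent. With the convention $0^0=1$,
\[
F_i(S)=\left(1-\frac{r(S)}{|\Sigma|}\right)^{u}\cdot\ex_{t\sim\nu_i}\,(1-b(S))^t .
\]
This formula gives (iii).

If $b(S)\le1/G$, then (i) follows from Lemma~\ref{lem:moments}. If $r(S)>G$, then $|\Sigma|>G\ge2K^2$, so $u\ge|\Sigma|/(4K^2)$. The first factor is then at most $e^{-G/(4K^2)}\le2^{-d}$, and (i) holds again.

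At $S^\star$, the first factor is at least $1-1/(2K^2)$ and the second equals $\nu_i(0)$. Since $7/L=1/(2K^2)$, this gives (ii).
\end{proof}

\section{SOLVING CSPS WITH A RUM LEARNER}\label{sec:red}

Exact answers expose even a difference of $2^{-d}$. To hide it, we add a small random perturbation to the RUM. The next lemma shows that a slight change in the perturbation can cancel the difference on any short list of queries. Its proof is the partial identification argument of \citet{wy16}.

\begin{lemma}\label{lem:interp}
Let $\mathcal Q$ be a family of at most $2^h$ subsets of $[n]$, and let $f:\mathcal Q\to\mathbb Z$. There are integers $v_T$, indexed by the sets $T\subseteq[n]$ with $|T|\le h$, such that $|v_T|\le2^{h^2+h}\max|f|$ and
\[
\sum_T v_T\,[\![T\cap Q=\varnothing]\!]=f(Q)\qquad\text{for all }Q\in\mathcal Q.
\]
\end{lemma}

\begin{proof}
Say that $Q$ and $Q'$ \emph{agree on} $I$ if $Q\cap I=Q'\cap I$. For $Q\in\mathcal Q$, let $I_Q$ be a largest set $I$ such that at most $2^{h-|I|}$ members of $\mathcal Q$ agree with $Q$ on $I$. The empty set qualifies, and $|I_Q|\le h$ because $Q$ agrees with itself. Let $\chi_Q(Q')$ indicate that $Q'$ agrees with $Q$ on $I_Q$.

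Suppose that $\chi_Q(Q')=1$ for some $Q'\ne Q$ in $\mathcal Q$, and pick an item $i$ on which they differ. By maximality, more than $2^{h-|I_Q|-1}$ members agree with $Q$ on $I_Q\cup\{i\}$. Hence fewer than that many agree with $Q'$ on this set, and so $|I_{Q'}|>|I_Q|$.

It follows that the matrix $(\chi_Q(Q'))_{Q',Q}$ equals $\mathrm{Id}+Z$, where $Z$ is a 0/1 matrix with $Z^{h+1}=0$. The integer vector $c=\sum_{j=0}^h(-Z)^jf$ then satisfies $\sum_Qc_Q\chi_Q=f$ on $\mathcal Q$, and
\[
\max|c|\le\sum_{j=0}^h(2^h-1)^j\max|f|\le2^{h^2}\max|f|.
\]
Finally,
\[
\chi_Q(Q')=\prod_{i\in I_Q\setminus Q}[\![i\notin Q']\!]\prod_{i\in I_Q\cap Q}\left(1-[\![i\notin Q']\!]\right)
\]
expands into terms $\pm[\![T\cap Q'=\varnothing]\!]$ with distinct $T\subseteq I_Q$. Collecting terms over the at most $2^h$ sets $Q$ gives $v$.
\end{proof}

\begin{theorem}\label{thm:red}
Let $y$ be an integer larger than a suitable absolute constant, and let $\Phi$ be a $q$-CSP with $m$ constraints and size $M$. Let $k=25ym$ and $25yM\le n\le2^y$. Suppose that a learner for the $k$-slates of $[n]$ has error $2-1/y$ and running time at most $2^y$. Then a randomized algorithm with running time $2^{O(y^2)}$ accepts $\Phi$ with probability at least $1/2$ if $\val(\Phi)=1$, and never accepts if $\val(\Phi)\le y^{-9(q+1)}$.
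\end{theorem}

\begin{proof}
Set $K=25y$, $h=2y$ and $d=4h^2$, and apply Section~\ref{sec:gadget}. Then $G=O(y^4)$, so $2G^2<y^9$.

\emph{From random sets to RUMs.}
A random set $T\subseteq[n]$ defines a RUM: rank the items of $T$ first and then the rest, with smaller indices ranked higher within each group. If $F$ is the avoidance function of $T$, then for $i\in Q$,
\begin{equation}\label{eq:winner}
R_Q(i)=F(Q\cap[i-1])-F(Q\cap[i])+[\![i=\min Q]\!]\,F(Q).
\end{equation}
Since $F(\varnothing)=1$, the answer to the query $Q$ is determined by the values of $F$ on the non-empty \emph{prefixes} $Q\cap[i]$.

\emph{The hard RUMs.}
Let the first $K|X|$ items form consecutive copies $X_1,\dots,X_K$ of $X$. For $a\in[K]$, let $T^a$ be the union of a sample of $\mu_1$ in $X_a$ and a sample of $\mu_0$ in each other copy, all independent. Its avoidance function $F^a$ is a product over the copies. Call $Q\subseteq[n]$ \emph{quiet} if none of the sets $Q\cap X_1,\dots,Q\cap X_K$ is revealing. By Lemma~\ref{lem:gadget}(i),
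\begin{equation}\label{eq:close}
|F^a(Q)-F^1(Q)|\le2^{1-d}\qquad\text{for every quiet }Q.
\end{equation}

Let $\mathcal T$ be the family of subsets of $[n]$ of size at most $h$, so that $|\mathcal T|\le(n+1)^h\le2^{h^2}$. Put
\[
W=2^{-h^2}/K,\qquad V=2^{h^2+h+1-d}.
\]
Using Lemma~\ref{lem:gadget}(iii), compute a common denominator $\Delta$, with $n^{O(1)}$ bits, of $W$, $V$ and all the numbers $(1-1/K)F^a(Q)$. Draw $w=(w_T)_{T\in\mathcal T}$ with independent coordinates, each uniform among the multiples of $1/\Delta$ in $[0,W]$.

Consider the random set that is distributed as $T^a$ with probability $1-1/K$, equals each $T\in\mathcal T$ with a further probability $w_T$, and equals $[n]$ otherwise. Let $R^{a,w}$ be its RUM. On non-empty sets, its avoidance function is
\begin{equation}\label{eq:F}
F^{a,w}(Q)=\left(1-\frac1K\right)F^a(Q)+\sum_{T\in\mathcal T}w_T\,[\![T\cap Q=\varnothing]\!].
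\end{equation}

\emph{The algorithm.}
Draw $w$ and run the learner on $R^{1,w}$, answering its queries by \eqref{eq:winner} and \eqref{eq:F}. Accept if some prefix of some query is not quiet. This takes time $2^{O(y^2)}$. If $\val(\Phi)\le y^{-9(q+1)}$, then Lemma~\ref{lem:list} shows that no set is revealing, so the algorithm never accepts. From now on, assume that $\Phi$ is satisfiable.

\emph{Quiet runs do not identify $a$.}
Call $w$ \emph{interior} if all its coordinates lie in $[V,W-V]$. Since $K\le2^h$,
\[
\Pr[w\text{ is not interior}]\le|\mathcal T|\cdot\frac{2V}{W}\le2^{3h^2+2h+2-d}\le\frac1{100}.
\]
A \emph{run} $\omega$ consists of the learner's coins, queries and answers. It is \emph{quiet} if all prefixes of its queries are quiet. Let $\xi(\omega)$ be the probability that $w$ is interior and that the run on $R^{1,w}$ is $\omega$. We claim that, for every quiet $\omega$ and every $a\in[K]$,
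\begin{equation}\label{eq:dom}
\Pr[\text{the run on }R^{a,w}\text{ is }\omega]\ge\xi(\omega),
\end{equation}
where the probability is over $w$ and the coins.

We prove this by translating $w$, as in \citet{gg26}. Let $\mathcal Q$ be the family of non-empty prefixes of the queries of $\omega$. It has at most $n2^y\le2^h$ members. Apply Lemma~\ref{lem:interp} to $f=\Delta(1-1/K)(F^1-F^a)$, and let $v$ be the resulting vector divided by $\Delta$. This vector depends only on $\omega$ and $a$, and \eqref{eq:close} gives $\max_T|v_T|\le V$. So for interior $w$, the vector $w+v$ is also a possible draw, with the same probability as $w$. By \eqref{eq:F}, we have $F^{a,w+v}=F^{1,w}$ on $\mathcal Q$. By induction on the queries, if the coins of $\omega$ produce the run $\omega$ on $R^{1,w}$, then they also produce it on $R^{a,w+v}$. Since $w\mapsto w+v$ is injective, \eqref{eq:dom} follows.

\emph{A correct prediction identifies $a$.}
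Let $S$ be the union of the $K$ copies of $S^\star$; it is a $k$-slate. By Lemma~\ref{lem:gadget}(ii), its winner under $R^{a,w}$ lies in $X_a$ with probability at least
\[
\left(1-\frac1K\right)\left(1-\frac{K-1}{K^2}\right)\ge1-\frac2K.
\]
A run determines a distribution $\hat R_S$, which gives mass above $10/K$ to fewer than $K/10$ copies. For every other $a$, and every $w$,
\[
|\hat R_S-R^{a,w}_S|_1\ge2-\frac{24}K>2-\frac1y.
\]
Averaging the learner's failure probability over $a$ and $w$, and using \eqref{eq:dom}, we obtain
\[
\frac13\ge\frac9{10}\sum_{\omega\text{ quiet}}\xi(\omega).
\]
Hence the run on $R^{1,w}$ is quiet with probability at most $\frac{10}{27}+\frac1{100}<\frac12$.
\end{proof}

\section{ADAPTIVE LOWER BOUNDS}\label{sec:lb}

We now apply Theorem~\ref{thm:red} to hard CSPs. For $k$-slates, the universe may be much larger than the number of constraints, so we can afford a large alphabet. Throughout, $N$ is sufficiently large.

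\begin{theorem}\label{thm:k}
Under Assumption~\ref{as:sat}, there is a constant $c>0$ such that no learner for $k$-slates has error $2-k^{-c}$ and running time $n^{O(k^c)}$ for all $n$ and $k$.
\end{theorem}

\begin{proof}
Let $\eta=\min(\beta,1)/100$. Apply Theorem~\ref{thm:pcp}(a) with $\sigma=N^{-\eta/B}$, and then Theorem~\ref{thm:pcp}(b) with the constant $t=\lceil8B/\eta\rceil$. This reduces 3SAT, with soundness $1/N$, to 2-CSPs with $m=N^{O(1)}$ and $\log M=O(N^\eta)$.

Take $y=\lceil N^{3\eta}\rceil$, $k=25ym$ and $n=25yM$. Since $k=N^{O(1)}$, there is a constant $c>0$ with $k^c\le N^\eta$. A learner as in the statement then has error at most $2-1/y$ and running time $2^{O(N^{2\eta})}\le2^y$. Moreover, $n\le2^y$ and $1/N\le y^{-27}$. By Theorem~\ref{thm:red}, 3SAT can be decided with one-sided error in time $2^{O(N^{6\eta})}$, contradicting Assumption~\ref{as:sat}.
\end{proof}

\begin{theorem}\label{thm:all}
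No learner for all slates has error $2-1/\lambda(n)$ and running time $2^{\lambda(n)}$ for all large $n$, where
\begin{enumerate}
\item[(i)] $\lambda(n)=n^{1/(\log\log n)^C}$ for some constant $C$, under Assumption~\ref{as:sat};
\item[(ii)] $\lambda(n)=n^c$ for some constant $c>0$, under Assumption~\ref{as:prg}.
\end{enumerate}
\end{theorem}

\begin{proof}
A learner for all slates is also a learner for $k$-slates, for every $k$.

(i) Apply Theorem~\ref{thm:pcp}(c), and take $y=\lfloor N^{\gamma_0/(9(q+1))}\rfloor$ and $n=\max(N,25yM)$. By padding the constraints, we may assume $q=\lfloor(\log\log N)^B\rfloor$. Then $n\le N^{O(q)}\le2^y$, and for $C=2B+1$ we have $\lambda(n)\le\sqrt y$. Theorem~\ref{thm:red} would decide 3SAT in time $2^{O(y^2)}=2^{N^{o(1)}}$.

(ii) Let $m=\lceil N^{1+\beta}\rceil$ and $t=\lceil\log m\rceil$. Given strings $z^1,\dots,z^t\in\{0,1\}^m$, define a $q$-CSP with $N$ variables over $\Sigma=\{0,1\}^t$ as follows. An assignment is read as $t$ seeds $x^1,\dots,x^t\in\{0,1\}^N$. For $j\in[m]$, the $j$th constraint requires that $g_N(x^i)_j=z^i_j$ for all $i\in[t]$. This CSP has size $M=N^{O(1)}$, and it is satisfiable if every $z^i$ is an output of $g_N$.

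Suppose instead that the $z^i$ are independent and uniform. A fixed assignment then satisfies each constraint independently with probability $2^{-t}\le1/m$. So it satisfies at least $s=tN+3$ constraints with probability at most $\binom ms m^{-s}\le2^{1-s}$. By a union bound over the $2^{tN}$ assignments, with probability at least $3/4$ the value is at most $s/m\le N^{-\beta/2}$.

Take $y=\lfloor N^{\beta/(18(q+1))}\rfloor$ and $n=25yM$. Since $n=N^{O(1)}$, there is a constant $c>0$ with $n^c\le\sqrt y$. The algorithm of Theorem~\ref{thm:red} would accept $t$ outputs of $g_N$ with probability at least $1/2$, and $t$ uniform strings with probability at most $1/4$. A hybrid argument then gives a circuit of size $2^{O(y^2)}\le2^{N^\beta}$ with advantage at least $1/(4t)>1/N$ on a single string, contradicting Assumption~\ref{as:prg}.
\end{proof}

The construction also applies to \emph{coverage functions}, which up to scaling are the functions $f(Q)=\Pr[T\cap Q\ne\varnothing]$. They have $(1+\epsilon)$-approximate sketches of polynomial size \citep{bdfknr12}, and value queries give an $O(\sqrt n\log n)$-approximation in polynomial time \citep{ghim09}. Under Assumption~\ref{as:prg}, a polynomial factor is unavoidable.

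\begin{corollary}\label{cor:cov}
Under either assumption, with the corresponding $\lambda$ from Theorem~\ref{thm:all}, no algorithm with running time $2^{\lambda(n)}$ and exact value queries to a coverage function $f$ can output, with probability at least $2/3$, a description of a function $\hat f$ such that $\hat f\le f\le\lambda(n)\hat f$ everywhere.
\end{corollary}

\begin{proof}
Follow the proof of Theorem~\ref{thm:red} with $f=1-F^{a,w}$. On the copy of $S^\star$ in $X_1$, we have $f\ge1-1/K$ if $a=1$ and $f\le2/K$ if $a=2$. The ratio of these bounds exceeds $y$, so no run gives a $y$-approximation in both cases. By \eqref{eq:dom}, $\sum_{\omega\text{ quiet}}\xi(\omega)\le2/3$. A satisfiable CSP is therefore accepted with probability at least $0.3$, and two repetitions raise this above $1/2$. The proof of Theorem~\ref{thm:all} now applies unchanged.
\end{proof}

\section{AN ADAPTIVE ALGORITHM FOR $k$-SLATES}\label{sec:alg}

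We now allow only $k$-slates to be queried, as in \citet{cgkpt23}. To predict a slate $S$, we query the slates near a reference slate $P$ and extrapolate almost all the way from $P$ to $S$. This succeeds if the few remaining items of $P$ rarely win. Adaptivity is used to find a small collection of reference slates that serves every $S$. The notation of this section is independent of the previous ones.

Let $k\ge2$, and assume without loss of generality that $1/\epsilon$ is a positive integer. For a large absolute constant $C$, set
\[
s=\lceil k^{2/3}\rceil,\quad
\delta=\frac{\epsilon}{56\lceil k^{1/3}\rceil},\quad
\gamma=\frac{\epsilon}{56k},\quad
D=\left\lceil C\sqrt{\frac k\delta\ln\frac{k}{\gamma\delta}}\,\right\rceil,\quad
\zeta=\frac{\gamma}{6(n+1)^{2D}}.
\]
Then $s\le D$ and $\gamma\le\delta$. We assume $D<k$, since otherwise all $k$-slates can be queried in time $n^{O(D)}$. This implies $D\ge D^2/k\ge C^2\ln\frac{k}{\gamma\delta}$, and so $1/\zeta=n^{O(D)}$. We only need each query $H$ to return estimates $\tilde R_H(i)$ within $\zeta$ of $R_H(i)$.

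\subsection{Extrapolating from a Reference Slate}

The first lemma is an instance of analytic continuation by a conformal map.

\begin{lemma}\label{lem:extra}
There is a linear functional $\Lambda$ on power series in $p$, which depends only on the coefficients of $1,p,\dots,p^D$ and is computable in time $k^{O(1)}$, such that for every integer $x\ge0$ and every real $z\in[0,k]$,
\[
\left|\Lambda[p^x(1-p)^z]-(1-\delta)^x\delta^z\right|\le\gamma.
\]
\end{lemma}

\begin{proof}
Let $a=D/(20k)$, $\tau(w)=a\frac{1+w}{1-w}$ and $\phi=\frac{\tau}{1+\tau}$. For $|w|<1$ we have $\mathrm{Re}\,\tau>0$, and hence $|\phi|<1$ and $|1-\phi|<1$. For $|w|\le1/3$ we have $|\phi|\le|\tau|\le D/(10k)$. The point $w_0\in(0,1)$ with $\phi(w_0)=1-\delta$ is rational and satisfies
\[
1-w_0=\frac{2a}{a+(1-\delta)/\delta}\ge\frac{D\delta}{10k}.
\]
Write $f_D$ for the truncation of a series $f$ to degree $D$, and define $\Lambda[f]=(f_D\circ\phi)_D(w_0)$.

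Let $f(p)=p^x(1-p)^z$, which is analytic for $|p|<1$. Since $|f\circ\phi|\le1$ on the unit disc, its Taylor coefficients have modulus at most $1$. Therefore
\[
\left|(f\circ\phi)_D(w_0)-f(1-\delta)\right|\le\frac{w_0^D}{1-w_0}\le\frac{10k}{\delta}\,e^{-D^2\delta/(10k)}\le\frac\gamma2.
\]
Next, $|f|\le e^D$ on $|p|\le D/k$, so Cauchy's estimates give $|f-f_D|\le(e/10)^D$ on $|p|\le D/(10k)$. Applying them again on $|w|=1/3$, the $j$th coefficient of $(f-f_D)\circ\phi$ has modulus at most $3^j(e/10)^D$. Hence
\[
\left|\Lambda[f]-(f\circ\phi)_D(w_0)\right|\le\frac32\left(\frac{3e}{10}\right)^D\le\frac\gamma2.\qedhere
\]
\end{proof}

Let $S$ and $P$ be $k$-slates, and let $m=|S\setminus P|$. Match $S\setminus P$ to $P\setminus S$ uniformly at random. The \emph{hybrid} $H_p$ consists of $S\cap P$ and one item from each pair, chosen independently: the item of $S$ with probability $p$, and the item of $P$ otherwise. It is always a $k$-slate.

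A possible value $H$ of the hybrid with $|H\setminus P|=l$ has probability $p^l(1-p)^{m-l}/\binom ml$. Let $c_H$ be the image of this polynomial under $\Lambda$. Then $|c_H|\le2$, and $c_H=0$ if $l>D$. In particular, $\sum_H|c_H|\le2(n+1)^{2D}$.

Let $g_i(p)$ be the probability that $i$ wins in $H_p$. Conditioned on the ranking and the matching, this probability is either $0$ or of the form $p^x(1-p)^z$ with $x+z\le k$, because each pair contributes a factor $0$, $1$, $p$ or $1-p$. By Lemma~\ref{lem:extra} and linearity,
\begin{equation}\label{eq:hyb}
\Big|\sum_Hc_HR_H(i)-g_i(1-\delta)\Big|\le\gamma .
\end{equation}

\subsection{Certifying a Reference Slate}

For a set $A$ of $s$ items and $j\notin A$, let $\theta_A(j)=R_{A\cup\{j\}}(j)$. We would like to complete $A$ to a reference slate using items with small $\theta_A(j)$, but these numbers cannot be queried. The next lemma computes a substitute through a sum-of-squares relaxation \citep{l01}.

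\begin{lemma}\label{lem:cert}
Let $P\supseteq A$ be a $k$-slate and let $j\in P\setminus A$. Given $\tilde R_H$ for all $k$-slates $H\supseteq A$ with $|H\setminus P|\le D$, one can compute in time $n^{O(D)}$ a number $t_j\ge0$ such that
\begin{enumerate}
\item[(i)] $t_j\le\theta_A(j)+1/k$;
\item[(ii)] $g_j(1-\delta)\le2\delta t_j+2\gamma$ for every $k$-slate $S\supseteq A$ with $j\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce a variable $u_i$ for each $i\notin P$, and work with polynomials modulo $u_i^2=u_i$. For each $U\subseteq P\setminus(A\cup\{j\})$ with $|U|\le D$, introduce an unknown linear functional $\mathcal L_U$ on the polynomials of degree at most $2D$. For each queried slate $H\ni j$, put
\[
\mathcal L(H)=\sum_{U\subseteq P\setminus H}\mathcal L_U\Big[\prod_{i\in H\setminus P}(1-u_i)\Big].
\]
Consider the following semidefinite program, of size $n^{O(D)}$:
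\[
\left\{\begin{array}{ll}
\min\ \sum_U\mathcal L_U[1]&\\
\mathcal L_U[f^2]\ge0&\text{for all $U$ and all $f$ of degree at most $D$},\\
\mathcal L_U[1]\le2&\text{for all }U,\\
|\mathcal L(H)-\tilde R_H(j)|\le2\zeta&\text{for all queried }H\ni j.
\end{array}\right.
\]

The true RUM gives a solution. Let $u_i$ indicate that $i$ beats $j$, and let $\mathcal L_U[f]$ be the expectation of $f(u)$ times the indicator that $U$ is exactly the set of items of $P$ that beat $j$. Then $\mathcal L(H)=R_H(j)$, and the objective is at most $\theta_A(j)$.

Add to each of these functionals $\zeta/(2(n+1)^D)$ times the uniform expectation on the cube. The result is the center of a ball of radius $n^{-O(D)}$ consisting of feasible solutions of value at most $\theta_A(j)+1/(2k)$. Also, every feasible $\mathcal L_U$ is bounded by $2$ on monomials. Hence the ellipsoid method \citep{gls88} finds, in time $n^{O(D)}$, a feasible solution of value $t_j\le\theta_A(j)+1/k$. This proves (i).

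For (ii), fix $S$ and let $m=|S\setminus P|\ge1$. For the solution just found,
\[
\sum_{H\ni j}c_H\mathcal L(H)=\sum_{U\subseteq P\setminus S}\mathcal L_U[f_U],
\qquad\text{where}\quad
f_U=\sum_{H\ni j,\ H\cap U=\varnothing}c_H\prod_{i\in H\setminus P}(1-u_i),
\]
and $U$ ranges over the index sets of the program. At a Boolean point $u$, the value $f_U(u)$ is the image under $\Lambda$ of the probability that $H_p$ contains $j$ and avoids $U\cup\{i:u_i=1\}$.

Condition on the partner $j'$ of $j$ in the matching. Let $x=|U|$, and let $z$ be the sum of the $u_i$ over the other $m-1$ items of $S\setminus P$. For the event to occur, each item of $U$ must be matched to an item with $u_i=0$. Thus $f_U$ is the average over $j'$ of
\[
\Psi(z)=\frac{\binom{m-1-z}{x}}{\binom{m-1}{x}}\cdot\Lambda\left[p^x(1-p)^{z+1}\right].
\]
This is a polynomial in $z$ of degree at most $x+(D-x)=D$. For real $z\in[0,m-1]$, its first factor has modulus at most $1$, since $|\binom vx|\le1$ for $0\le v\le x$ and $\binom vx$ is non-decreasing for $v\ge x$. By Lemma~\ref{lem:extra}, its second factor has modulus at most $\delta+\gamma\le2\delta$.

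So $2\delta-\Psi$ is non-negative on $[0,m-1]$. If $m=1$, then $z=0$ and $2\delta-\Psi(z)$ is a non-negative constant. Otherwise, by the Markov--Luk\'acs theorem, it is a sum of terms of degree at most $D$, each a square multiplied by $1$, $z$, $m-1-z$ or $z(m-1-z)$. On the cube, $z=\sum u_i^2$ and $m-1-z=\sum(1-u_i)^2$. Hence $2\delta-f_U$ is a sum of squares of polynomials of degree at most $D$, and $\mathcal L_U[f_U]\le2\delta\mathcal L_U[1]$.

We conclude that $\sum_{H\ni j}c_H\mathcal L(H)\le2\delta t_j$. Replacing $\mathcal L(H)$ by $R_H(j)$ changes this sum by at most $3\zeta\sum_H|c_H|\le\gamma$. Now (ii) follows from \eqref{eq:hyb}.
\end{proof}

\subsection{Finding the Reference Slates}

\begin{theorem}\label{thm:alg}
For all $n\ge k\ge2$ and $0<\epsilon\le1$, there is a learner for $k$-slates with error $\epsilon$ that queries only $k$-slates. Its running time, and the time for each prediction, is
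\[
n^{O\left(k^{2/3}\sqrt{\epsilon^{-1}\log(k/\epsilon)}\right)}.
\]
The same holds if each query returns only a sampled winner.
\end{theorem}

\begin{proof}
For each $A\in\binom{[n]}s$, set $\ell(j)=0$ for all $j\notin A$, and repeat the following steps.
\begin{enumerate}
\item Let $P$ consist of $A$ and the $k-s$ other items with the smallest values of $\ell$.
\item Query all $k$-slates $H\supseteq A$ with $|H\setminus P|\le D$, and compute $t_j$ for each $j\in P\setminus A$.
\item If $\sum_{j\in P\setminus A}t_j\le1+\sum_{j\in P\setminus A}\ell(j)$, store $P_A=P$, $T_A=\sum_{j\in P\setminus A}t_j$ and the answers, and stop. Otherwise, set $\ell(j)\leftarrow\max(\ell(j),t_j)$ for each $j\in P\setminus A$.
\end{enumerate}
By Lemma~\ref{lem:cert}(i), we always have $\ell(j)\le\theta_A(j)+1/k\le2$. Every round but the last increases $\sum_j\ell(j)$ by more than $1$, so there are at most $2n+1$ rounds for each $A$. The total time is $n^{O(D)}$.

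Now let $S$ be any $k$-slate. For each $A\in\binom Ss$, the stopping rule and the choice in Step 1 give
\[
T_A\le1+\sum_{j\in S\setminus A}\ell(j)\le2+\sum_{j\in S\setminus A}\theta_A(j).
\]
For uniform $A\in\binom Ss$ and uniform $j\in S\setminus A$, the item $j$ is uniform within $A\cup\{j\}$, so $\ex[\theta_A(j)]=1/(s+1)$. Hence some $A\subseteq S$ has $T_A\le2+k/s\le3k^{1/3}$.

To predict $S$, pick the $A\in\binom Ss$ that minimizes $T_A$, take $P=P_A$, and compute $\rho(i)=\sum_Hc_H\tilde R_H(i)$ for each $i\in S$. By \eqref{eq:hyb}, we have $|\rho(i)-g_i(1-\delta)|\le2\gamma$.

Under a common ranking, $S$ and $H_{1-\delta}$ have the same winner, unless the winner of $S$ is missing from the hybrid or the winner of the hybrid lies in $P\setminus S$. By Lemma~\ref{lem:cert}(ii), this has probability at most $\delta+2\delta T_A+2\gamma k$. Therefore
\[
|\rho-R_S|_1\le2\gamma k+2\left(\delta+2\delta T_A+2\gamma k\right)\le14\delta k^{1/3}+6\gamma k\le\frac\epsilon2.
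\]
We output a distribution on $S$ that is closest to $\rho$ in $\ell_1$-distance, which at most doubles the error.

Finally, if queries return sampled winners, repeat each query $n^{O(D)}$ times. By Hoeffding's inequality and a union bound, all estimates are within $\zeta$ with probability at least $2/3$. The learner aborts if it exceeds its time bound.
\end{proof}

\section{CONCLUSIONS}

Under standard assumptions, general RUMs cannot be learned efficiently to any constant $\ell_1$-error below $2$, even from adaptive and exact queries. For constant error, the time complexity is $n^{k^{\Theta(1)}}$ for $k$-slates under Assumption~\ref{as:sat}, and $2^{n^{\Theta(1)}}$ for all slates under Assumption~\ref{as:prg}.

Several questions remain. The powers of $k$ and $n$ in the upper and lower bounds do not match. Our lower bounds are conditional and concern time, so they do not determine the number of queries needed by a computationally unbounded learner. Finally, $k$ grows with $n$ in Theorem~\ref{thm:k}, which leaves open a running time of the form $f(k)\cdot n^{k^{o(1)}}$.

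\end{document}
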